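# A short proof of the Fisher information formula for a scale parameter in noisy Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabel and Schmidt-Hieber showed that the Fisher information for $\sigma^2$ in the Gaussian model $Z_{i,n}=\sigma n^{-\beta}X_i+Y_i$ is given to first order by a spectral integral. We give a short, self-contained proof. After a negligible number of linear constraints is imposed, the information is the trace of a fixed function of a single Toeplitz matrix, up to a small error. Taylor's formula then evaluates this trace. One argument covers short memory, long memory and both scaling regimes. It needs fewer assumptions than the original and gives a remainder that is smaller by a power of $n$.

## 1. Introduction

Consider observations

$$Z_{i,n}=\sigma n^{-\beta}X_i+Y_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the signal $(X_i)_i$ and the noise $(Y_i)_i$ are independent, centered and Gaussian. Their laws and the exponent $\beta>0$ are known, while $\sigma>0$ is not. The signal is approximately stationary, and the noise is white or a finite difference of white noise. We ask how much information the sample carries about $\sigma^2$.

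The leading example consists of the increments of a fractional Brownian motion observed in white noise,

$$V_{i,n}=\sigma B^H_{i/n}+\tau\xi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1). \tag{1.2}$$

Gloter and Jacod [8] found the asymptotic Fisher information for $H=1/2$, and Gloter and Hoffmann [7] studied optimal rates for $H>1/2$.

For a fixed stationary Gaussian process, the Fisher information is a spectral integral up to an error $o(n)$ (cf. Davies [6] and Dahlhaus [5]). This is not enough for (1.1), where the spectral density depends on $n$ and the information is itself $o(n)$. The main theorem of Sabel and Schmidt-Hieber [11, Theorem 2] says that the integral formula remains valid. Their proof approximates the covariance matrices in a discrete cosine basis and compares a Riemann sum with the integral. The approximation is then verified separately for three ranges of the memory parameter. Under strong long memory, this takes entrywise estimates involving an auxiliary fractional Gaussian noise.

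Later work has treated several unknown parameters. Szymanski and Takabatake [13] prove local asymptotic normality for fractional Brownian motion under moving average noise. Chong and Mies [4] do so for stationary Gaussian arrays, through a general trace approximation for products of Toeplitz matrices and their inverses. Their symbols are continuously differentiable away from zero, which the hypotheses of [11] do not ensure (cf. Section 3).

Our contribution is a proof of the full theorem of [11] that approximates no inverse matrix and does not split into regimes. The starting point is that one linear constraint changes the information by at most $1/(2\sigma^4)$. We therefore keep only those linear combinations of the data whose weights vanish near the ends of the sample and annihilate polynomials up to a growing degree. This removes both the boundary effects and the singularity at frequency zero. The proof uses nothing beyond Cauchy's interlacing theorem, Taylor's formula and basic Fourier series.

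The tools have precedents. From [11] we keep the eigenvalue form of the information, the comparison of square roots of traces, and the idea of modifying the symbol near zero. Lemma A.2 is the Toeplitz case of an inequality of Laptev and Safarov [10], which builds on Berezin [1]; we include its short proof. Splitting an error into parts of low rank and of small Frobenius norm is standard for Toeplitz spectra (cf. Tyrtyshnikov [15]). So is the use of the ratio of two symbols in preconditioning (cf. Chan [3]). Estimate (A.8) is a crude form of the fact that a frequency band of width $\theta$ occupies $O(n\theta)$ dimensions (cf. Slepian [12]).

Section 2 states the results and Section 3 gives two examples. The Appendix contains the proofs. The main theorem is proved in Sections A.1–A.3, and Section A.4 derives the closed-form expressions of [11] from it.

*Notation*: The vectors $\mathbf X,\mathbf Y,\mathbf Z\in\mathbb R^n$ collect the variables in (1.1). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_\infty$ for the spectral norm and $\vee$ for the maximum. The symbol $\lesssim$ hides a constant that may depend on the model and on fixed auxiliary exponents. The symbol $\sim$ means that the ratio tends to one.

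## 2. Main results

The usual formula for a centered Gaussian vector gives the Fisher information

$$I^n_{\sigma^2}=\tfrac12\operatorname{tr}\Big(\big[n^{-2\beta}\operatorname{Cov}(\mathbf X)\operatorname{Cov}(\mathbf Z)^{-1}\big]^2\Big). \tag{2.1}$$

### 2.1. The integral formula

We first state the result under the hypotheses that the proof uses.

**Assumption 1.** We have $\operatorname{Cov}(\mathbf X)=(\gamma_{i-j})_{i,j=1}^n+E_n$, where $(\gamma_k)_{k\in\mathbb Z}$ is the autocovariance of a stationary process, $\gamma_k\to0$, and $\sup_n\|E_n\|_2<\infty$. For some $\alpha\in(-1/2,1/2)$,

$$\sum_{k\ge J}|\gamma_{k+1}-\gamma_k|=O(J^{-1-2\alpha'})\quad\text{as }J\to\infty,\text{ for every }\alpha'<\alpha. \tag{2.2}$$

If $\alpha>0$, then also $\sum_{k\in\mathbb Z}\gamma_k=0$.

Let $\Delta$ be the $n\times n$ matrix given by $(\Delta v)_j=v_j-v_{j-1}$, with $v_0:=0$.

**Assumption 2.** For some integer $K\ge0$ and some $\tau>0$, the matrix $\operatorname{Cov}(\mathbf Y)$ equals $\tau^2(\Delta\Delta^t)^K$ or $\tau^2(\Delta^t\Delta)^K$.

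Define the spectral densities

$$f(\lambda):=\sum_{k\in\mathbb Z}\gamma_k\cos(k\lambda),\qquad h_n(\lambda):=\sigma^2n^{-2\beta}f(\lambda)+4^K\tau^2\sin^{2K}(\lambda/2),$$

and put

$$W_n:=\frac{n^{1-4\beta}}{2\pi}\int_0^\pi\frac{f^2(\lambda)}{h_n^2(\lambda)}\,d\lambda,\qquad \Diamond:=\frac1{K-\alpha},\qquad \kappa:=1-\beta\min(\Diamond,4).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $K-\alpha>\max\{\beta,(4\alpha+1)\beta\}$. Then there is a $c>0$ such that*

$$I^n_{\sigma^2}=W_n+O(n^{\kappa-c}).$$

*If $E_n=0$ for all $n$, the condition $K-\alpha>\beta$ suffices.*

The signals considered in [11] satisfy the following assumption.

**Assumption 3.** In distribution, $(X_i)_i=(X_i'+R_i)_i$, where $(X_i')_i$ is stationary with autocovariance $(\gamma_k)_k$. The vectors $\mathbf X',\mathbf R$ of the first $n$ terms satisfy

$$\sup_n\big(\|\operatorname{Cov}(\mathbf X',\mathbf R)\|_2+\|\operatorname{Cov}(\mathbf R)\|_2\big)<\infty .$$

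For a positive, slowly varying function $\ell$,

$$\gamma_k\sim\operatorname{sign}(-\alpha)\,k^{-1-2\alpha}\ell(k)\qquad\text{as }k\to\infty. \tag{2.3}$$

Moreover, one of the following holds.

1. $\alpha\in(0,1/2)$, $\sum_{k\in\mathbb Z}\gamma_k=0$, and $\gamma_k/\varrho_k$ is eventually monotone for some positive nondecreasing sequence with $\varrho_{2k}=O(\varrho_k)$.
2. $\alpha\in(-1/4,0)$ and $(\gamma_k)_k$ is general monotone, that is,
$$\sum_{k=J}^{2J-1}|\gamma_{k+1}-\gamma_k|=O(|\gamma_J|). \tag{2.4}$$
3. $\alpha\in(-1/2,-1/4]$ and $|\gamma_{k+1}-\gamma_k|\le C_1|\gamma_k|/k$ for all $k\ge1$ and some constant $C_1$.

The monotonicity requirement in condition 1 holds whenever $(\gamma_k)_k$ or $(-\gamma_k)_k$ is O-regularly varying quasi-monotone in the sense of [11]. The rate used there is

$$r_n:=\begin{cases}n^{1-\Diamond\beta}\,\ell(n^{\Diamond\beta})^{\Diamond/2}+n^{1-4\beta},&\Diamond\ne4,\\ n^{1-4\beta}\log(n)\,\ell^2(n),&\Diamond=4.\end{cases}$$

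**Theorem 2** (cf. [11, Theorem 2]). *Let Assumptions 2 and 3 hold with $K-\alpha>\max\{\beta,(4\alpha+1)\beta\}$. Then $I^n_{\sigma^2}=W_n+O(r_nn^{-c})$ for some $c>0$. In particular,*

$$I^n_{\sigma^2}=\frac{n^{1-4\beta}}{2\pi}\int_0^\pi\frac{f^2(\lambda)}{h_n^2(\lambda)}\,d\lambda+o(r_n).$$

This contains both assertions of [11, Theorem 2], and several hypotheses made there are not needed. These are the quasi-monotonicity of $\ell$, condition (2.5) below, the weighted Lipschitz condition on $f$ for $K-\alpha\le1/4$, and the condition $\log(n)\ell^2(n)\to\infty$ for $K-\alpha=1/4$.

### 2.2. Closed-form expressions

For $\alpha\neq0$, let $C_\alpha:=2\operatorname{sign}(-\alpha)\Gamma(-2\alpha)\cos(\pi\alpha)$. Evaluating $W_n$ gives the following.

**Theorem 3** (cf. [11, Theorem 3]). *Keep the hypotheses of Theorem 2.*

(i) *If $\Diamond<4$ and*

$$\ell\big(x\ell^t(x)\big)/\ell(x)\to1\quad\text{as }x\to\infty,\text{ for every }t\in\mathbb R, \tag{2.5}$$

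*then*

$$I^n_{\sigma^2}\sim n^{1-\Diamond\beta}\big(C_\alpha\ell(n^{\Diamond\beta})\big)^{\Diamond/2}\sigma^{\Diamond-4}\tau^{-\Diamond}\,\frac{\Diamond(2-\Diamond)}{8\sin(\pi\Diamond/2)}.$$

(ii) *If $\Diamond>4$, then $I^n_{\sigma^2}\sim\frac12 n^{1-4\beta}\tau^{-4}\sum_{k\in\mathbb Z}\gamma_k^2$.*

(iii) *If $\Diamond=4$ and $\ell(x)\sim(\log x)^\rho$ with $\rho>-1/2$, then $I^n_{\sigma^2}\sim n^{1-4\beta}\tau^{-4}(4\beta\log n)^{2\rho+1}/(2\rho+1)$.*

We end the section with the idea behind the proof of Theorem 1. Signal and noise have about equal strength at frequency $n^{-\Diamond\beta}$. We discard the frequencies below a level $\theta$ that is smaller than this by a small power of $n$. This costs $O(n\theta)$ dimensions, which is negligible. On the other hand, $n\theta$ still grows like a power of $n$. Above $\theta$, the signal-to-noise ratio therefore varies little on the scale $1/n$, and a trace can be replaced by an integral. The condition $K-\alpha>(4\alpha+1)\beta$ serves only to absorb the nonstationary part $E_n$.

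## 3. Examples

*Fractional Brownian motion in white noise*: The increments of (1.2) follow (1.1) with $K=1$, $\beta=H$, $\alpha=1/2-H$, $E_n=0$ and

$$\gamma_k=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).$$

For $k\ge2$ this equals $H(2H-1)\int_{-1}^1(1-|x|)(k+x)^{2H-2}dx$. Also $\sum_{|k|<J}\gamma_k=J^{2H}-(J-1)^{2H}$ for integers $J\ge1$. For $H\ne1/2$, Assumption 3 therefore holds with $\ell=H|2H-1|$, and $C_\alpha\ell=\Gamma(2H+1)\sin(\pi H)$. Since $H+1/2>\max\{H,(3-4H)H\}$, Theorem 3(i) gives

$$I^n_{\sigma^2}\sim n^{\frac1{2H+1}}\,\sigma^{-\frac{8H+2}{2H+1}}\,\tau^{-\frac2{2H+1}}\,\frac{H\,\big(\Gamma(2H+1)\sin(\pi H)\big)^{1/(2H+1)}}{(2H+1)^2\sin\big(\pi/(2H+1)\big)},$$

which is [11, Corollary 1]. For $H=1/2$, Theorem 1 applies with $\alpha=0$ and $f=1$. The computation in Section A.4(i), with $C_\alpha\ell$ replaced by $1$, then gives the same formula.

*A spectral density with a cusp*: Let $\alpha\in(-1/2,0)$, $K=1$, $0<\beta<1-\alpha$, and let $(X_i)_i$ be stationary with

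$$\gamma_k=(1+|k|)^{-1-2\alpha}+(1+|k|)^{-2-2\alpha}\cos(k\pi/2).$$

This is an autocovariance by Pólya's convexity criterion and modulation. Since $|\gamma_{k+1}-\gamma_k|\lesssim\gamma_k/k$, Theorems 2 and 3 apply with $\ell=1$. Repeated summation by parts shows that $\sum_k(1+|k|)^{-p}\cos(kt)$ is smooth away from $2\pi\mathbb Z$ for $p>0$. However, $\sum_k(1+|k|)^{-2-2\alpha}(1-\cos kt)\gtrsim|t|^{1+2\alpha}$ near zero. Hence $f$ is not differentiable at $\pi/2$.

## Appendix: Proofs

### A.1. Notation and remarks

Let $\nu$ be the uniform probability measure on $[-\pi,\pi]$. Functions on this interval are extended periodically.

For real $J\ge1$, put $f_J(\lambda):=\sum_{|k|<J}\gamma_k\cos(k\lambda)$. For $0<\lambda\le\pi$, a sum of consecutive terms $\cos(k\lambda)$ has modulus at most $\pi/\lambda$. Summation by parts thus gives

$$|f(\lambda)-f_J(\lambda)|\le\frac{2\pi}\lambda\sum_{k\ge J}|\gamma_{k+1}-\gamma_k|. \tag{A.1}$$

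So the series for $f$ converges locally uniformly away from zero. Its Fejér means converge weakly to the spectral measure, which has no atom at zero because $\gamma_k\to0$. Hence the spectral measure is $f\,d\nu$. In particular, $f\ge0$ and $\int f\,d\nu=\gamma_0$.

For an even integrable function $a$, let $a_k:=\int a(\lambda)\cos(k\lambda)\,d\nu(\lambda)$ and $T_n(a):=(a_{j-k})_{j,k=1}^n$. For $v\in\mathbb R^n$, let $\hat v(\lambda):=\sum_{j=1}^nv_je^{ij\lambda}$. Then

$$v^tT_n(a)v=\int a\,|\hat v|^2\,d\nu,\qquad\operatorname{Cov}(\mathbf X)=T_n(f)+E_n.$$

Set

$$d:=K-\alpha,\quad \varepsilon:=\sigma^2\tau^{-2}n^{-2\beta},\quad g(\lambda):=|1-e^{i\lambda}|^{2K},\quad w:=\frac fg,\quad \phi(x):=\Big(\frac x{1+x}\Big)^2 .$$

On $[0,\infty)$, the function $\phi$ is increasing, $\phi(x)\le\min(1,x^2)$, and $|\phi''(x)|=|2-4x|/(1+x)^4\le2$. For a positive semidefinite matrix $M$, let $\Phi(M):=\operatorname{tr}\phi(M)$.

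Finally, put $A:=\varepsilon\operatorname{Cov}(\mathbf X)$ and $B:=\tau^{-2}\operatorname{Cov}(\mathbf Y)$. The matrix $B$ is positive definite, as $\det\Delta=1$. By (2.1), $2\sigma^4I^n_{\sigma^2}=\operatorname{tr}([A(A+B)^{-1}]^2)$. Together with $h_n=\tau^2(\varepsilon f+g)$, this gives

$$2\sigma^4I^n_{\sigma^2}=\Phi(B^{-1/2}AB^{-1/2}),\qquad 2\sigma^4W_n=n\int\phi(\varepsilon w)\,d\nu. \tag{A.2}$$

### A.2. Proof of Theorem 1

We need two facts about $\Phi$ and one about $w$.

**Lemma A.1.** *Let $M,M'$ be positive semidefinite $n\times n$ matrices.*

(i) *If the $n\times p$ matrix $U$ has orthonormal columns, then $0\le\Phi(M)-\Phi(U^tMU)\le n-p$.*

(ii) *We have $|\Phi(M)^{1/2}-\Phi(M')^{1/2}|\le\|M-M'\|_2$.*

*Proof.* (i) Let $\mu_j$ and $\mu_j'$ be the eigenvalues of $M$ and $U^tMU$ in decreasing order. Cauchy's interlacing theorem [9, Section 4.3] states that $\mu_j\ge\mu'_j\ge\mu_{j+n-p}$ for $j\le p$. Apply $\phi$, sum over $j$, and use $0\le\phi\le1$.

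(ii) Note that $\Phi(M)^{1/2}=\|\mathrm{id}-(\mathrm{id}+M)^{-1}\|_2$. By the triangle inequality, the left side is at most $\|(\mathrm{id}+M)^{-1}(M-M')(\mathrm{id}+M')^{-1}\|_2$. Both inverses have spectral norm at most one. ∎

Let $F_n(t):=\sum_{|k|<n}(1-|k|/n)e^{ikt}$ be the Fejér kernel. It satisfies $0\le F_n(t)\le\min\{n,\pi^2/(nt^2)\}$ for $|t|\le\pi$.

**Lemma A.2** (cf. [10]). *If $a$ is even, bounded, measurable and nonnegative, then*

$$\Big|\Phi(T_n(a))-n\int\phi(a)\,d\nu\Big|\le\frac n2\iint\big(a(\lambda+t)-a(\lambda)\big)^2F_n(t)\,d\nu(\lambda)\,d\nu(t).$$

*Proof.* Let $\psi_1,\dots,\psi_n$ be orthonormal eigenvectors of $T_n(a)$, with eigenvalues $\mu_j$. Under the probability measure $|\hat\psi_j|^2d\nu$, the function $a$ has mean $\mu_j$. Integrating Taylor's inequality $|\phi(a)-\phi(\mu_j)-\phi'(\mu_j)(a-\mu_j)|\le(a-\mu_j)^2$ against this measure gives

$$\Big|\int\phi(a)|\hat\psi_j|^2d\nu-\phi(\mu_j)\Big|\le\int a^2|\hat\psi_j|^2d\nu-\mu_j^2 .$$

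Sum over $j$ and use $\sum_j|\hat\psi_j|^2\equiv n$. The left side of the lemma is then at most

$$n\int a^2d\nu-\|T_n(a)\|_2^2=\sum_{k\in\mathbb Z}\min(|k|,n)\,a_k^2 .$$

This equals the right side, since $\int(a(\lambda+t)-a(\lambda))^2d\nu(\lambda)=2\sum_ka_k^2(1-\cos kt)$ and $\int(1-\cos kt)F_n(t)\,d\nu(t)=\min(|k|/n,1)$. ∎

Put

$$s:=\frac{2\alpha+1}4\in\Big(0,\frac12\Big),\qquad q:=1-\frac\beta d\in(0,1),$$

so that $\kappa=q\vee(1-4\beta)$. Fix $\eta$ with $0<\eta<\min(s,q)$, and with $\eta<\alpha$ if $\alpha>0$. It will be taken small at the end.

**Lemma A.3.** *For $0<\lambda\le\mu\le\pi$,*

$$w(\lambda)\lesssim\lambda^{-2d-2\eta},\qquad|w(\lambda)-w(\mu)|\lesssim\lambda^{-2d-2\eta}\Big(\frac{\mu-\lambda}\lambda\Big)^s .$$

*Proof.* Let $\alpha':=\alpha-\eta$. By (2.2), $|\gamma_k|\lesssim k^{-1-2\alpha'}$ for $k\geq1$. With (A.1), this gives for all $J\ge1$

$$|f(\lambda)-f_J(\lambda)|\lesssim\lambda^{-1}J^{-1-2\alpha'},\qquad\sup|f_J'|\lesssim J^{1-2\alpha'},\qquad|f_J(0)|\lesssim J^{-2\alpha'}.$$

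If $\alpha>0$, the last bound uses $f_J(0)=-\sum_{|k|\ge J}\gamma_k$. Taking $J=\pi/\lambda$ yields $f(\lambda)\lesssim\lambda^{2\alpha'}$. Since $g(\lambda)\gtrsim\lambda^{2K}$, the first claim follows.

Let $u:=(\mu-\lambda)/\lambda$. For $u\ge1$, the first claim implies the second. For $0<u<1$, take $J=\pi/(\lambda\sqrt u)$ to get

$$|f(\lambda)-f(\mu)|\lesssim\lambda^{-1}J^{-1-2\alpha'}+u\lambda J^{1-2\alpha'}\lesssim\lambda^{2\alpha'}u^{\alpha'+1/2}\le\lambda^{2\alpha'}u^s .$$

Combine this with $1/g(\mu)\lesssim\lambda^{-2K}$ and $|1/g(\lambda)-1/g(\mu)|\lesssim\lambda^{-2K}u$. ∎

*Proof of Theorem 1.* Let $n$ be large and define

$$\theta:=n^{-\beta/d-\eta},\qquad m:=\lceil8n\theta\rceil=\lceil 8n^{q-\eta}\rceil,\qquad a(\lambda):=\varepsilon\,w(|\lambda|\vee\theta)\quad(|\lambda|\le\pi).$$

We show that both quantities in (A.2) are close to $\Phi(T_n(a))$.

**(I) The integral.** Let $b(\lambda):=\varepsilon(|\lambda|\vee\theta)^{-2d-2\eta}$ for $|\lambda|\le\pi$, and $N:=n\int b^2d\nu$. For $\theta\le x\le\pi$ we have $x^{-4d-4\eta}\lesssim n^{4\eta}(1+\theta^{1-4d})/x$, because $\theta\ge1/n$. Therefore

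$$N\lesssim n^{4\eta}\log(n)\,\big(n\varepsilon^2+n\varepsilon^2\theta^{1-4d}\big)\lesssim n^{\kappa+(4d+5)\eta}. \tag{A.3}$$

The periodic extension of $|\lambda|\vee\theta$ is 1-Lipschitz. Lemma A.3 thus gives

$$a\lesssim b,\qquad|a(\lambda+t)-a(\lambda)|\lesssim\big(b(\lambda)+b(\lambda+t)\big)(|t|/\theta)^s.$$

The first bound implies

$$\Phi(T_n(a))\le\|T_n(a)\|_2^2\le n\int a^2d\nu\lesssim N. \tag{A.4}$$

Insert the second bound into Lemma A.2 and use $\int|t|^{2s}F_n(t)\,d\nu(t)\lesssim n^{-2s}$, which holds since $2s<1$. Note also that $\phi(a)$ and $\phi(\varepsilon w)$ differ only on $[-\theta,\theta]$, and by at most one. We obtain

$$\big|\Phi(T_n(a))-2\sigma^4W_n\big|\lesssim N(n\theta)^{-2s}+n\theta. \tag{A.5}$$

**(II) A subspace of small codimension.** Let $\mathcal V$ consist of all $v\in\mathbb R^n$ whose first $K$ and last $K$ entries vanish and which satisfy

$$\sum_{j=1}^nj^kv_j=0,\qquad k=0,\dots,m-1. \tag{A.6}$$

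Its dimension $p$ satisfies $n-p\le m+2K\lesssim n\theta$.

On vectors with last entry zero, $\Delta$ multiplies $\hat v$ by $1-e^{i\lambda}$; it keeps all leading zeros and removes at most one trailing zero. Likewise, on vectors with first entry zero, $\Delta^t$ multiplies $\hat v$ by $1-e^{-i\lambda}$; it keeps all trailing zeros and removes at most one leading zero. Hence, for both choices in Assumption 2,

$$\big|\widehat{\Delta^Kv}\big|^2=g|\hat v|^2,\qquad v^tBv=\int g|\hat v|^2d\nu=|\Delta^Kv|^2\qquad(v\in\mathcal V). \tag{A.7}$$

By (A.6), the derivatives of $\hat v$ of order less than $m$ vanish at zero. Also $|\hat v^{(m)}|\le n^m\sqrt n\,|v|$ everywhere. Taylor's formula, $m!\ge(m/e)^m$ and $e^2<8$ give

$$\sup_{|\lambda|\le\theta}|\hat v(\lambda)|\le\frac{(n\theta)^m}{m!}\sqrt n\,|v|\le e^{-m}\sqrt n\,|v|\qquad(v\in\mathcal V). \tag{A.8}$$

Splitting $|v|^2=\int|\hat v|^2d\nu$ at $|\lambda|=\theta$, we find $|v|^2\le ne^{-2m}|v|^2+v^tBv/g(\theta)$. Since $ne^{-2m}\to0$,

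$$|v|^2\lesssim\theta^{-2K}\,v^tBv\qquad(v\in\mathcal V). \tag{A.9}$$

**(III) The Fisher information.** Choose an $n\times p$ matrix $Q$ with range $\mathcal V$ and $Q^tBQ=\mathrm{id}$. By (A.9), $\|Q\|_\infty^2\lesssim\theta^{-2K}$. By (A.7), both $U_1:=B^{1/2}Q$ and $U_2:=\Delta^KQ$ have orthonormal columns, and

$$M_1:=U_1^t\,B^{-1/2}AB^{-1/2}\,U_1=Q^tAQ,\qquad M_2:=U_2^t\,T_n(a)\,U_2=Q^tT_n(ag)Q.$$

Lemma A.1(i) and (A.2) yield

$$\big|2\sigma^4I^n_{\sigma^2}-\Phi(M_1)\big|+\big|\Phi(T_n(a))-\Phi(M_2)\big|\lesssim n\theta. \tag{A.10}$$

It remains to estimate

$$M_1-M_2=\varepsilon Q^tE_nQ+Q^tT_n(\varepsilon f-ag)Q.$$

The function $\varepsilon f-ag$ vanishes outside $[-\theta,\theta]$. Inside this interval, $0\le ag\le\varepsilon f(\theta)$. Since $\theta f(\theta)\lesssim\theta^{1+2\alpha-2\eta}\le1$ by Lemma A.3,

$$\int|\varepsilon f-ag|\,d\nu\le\varepsilon\big(\gamma_0+\theta f(\theta)\big)\lesssim\varepsilon.$$

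By (A.8), the symmetric matrix $Q^tT_n(\varepsilon f-ag)Q$ thus has spectral norm $\lesssim\varepsilon ne^{-2m}\|Q\|_\infty^2$. Its Frobenius norm is at most $\sqrt n$ times its spectral norm. Consequently,

$$D:=\|M_1-M_2\|_2\lesssim\varepsilon\theta^{-2K}\big(\|E_n\|_2+n^{3/2}e^{-2m}\big)\lesssim n^{2\alpha\beta/d+2K\eta}. \tag{A.11}$$

By Lemma A.1(i) and (A.4), $\Phi(M_2)\lesssim N$. Lemma A.1(ii) then gives $|\Phi(M_1)-\Phi(M_2)|\lesssim D\sqrt N+D^2$. Together with (A.5) and (A.10), this shows that

$$\big|I^n_{\sigma^2}-W_n\big|\lesssim n\theta+N(n\theta)^{-2s}+D\sqrt N+D^2. \tag{A.12}$$

The first term is $n^{q-\eta}\le n^{\kappa-\eta}$. By (A.3) and (A.11), the other three are bounded, up to constants, by powers of $n$. As $\eta\downarrow0$, the exponents tend to

$$\kappa-2sq,\qquad\tfrac12\big(\kappa+4\alpha\beta/d\big),\qquad4\alpha\beta/d .$$

The hypothesis $d>(4\alpha+1)\beta$ is equivalent to $4\alpha\beta/d<q$, and $q\le\kappa$. So all three limits are less than $\kappa$, and a sufficiently small fixed $\eta$ proves the theorem.

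If $E_n=0$, then $D$ decays faster than every power of $n$ by (A.11), and only $d>\beta$ is needed. ∎

### A.3. Proof of Theorem 2

We check that Assumption 3 implies Assumption 1. The matrix

$$E_n=\operatorname{Cov}(\mathbf X',\mathbf R)+\operatorname{Cov}(\mathbf X',\mathbf R)^t+\operatorname{Cov}(\mathbf R)$$

has bounded Frobenius norm.

Conditions 1 and 3 both imply (2.4). This is well known (cf. Tikhonov [14]) and quickly verified. Under condition 3, the sum in (2.4) is at most $C_1\max_{J\le k<2J}|\gamma_k|\le C_1e^{C_1}|\gamma_J|$. Under condition 1, write $\gamma_k=\varrho_kc_k$, where $c_k$ tends to zero and is eventually monotone. For large $J$, the sum is at most

$$\sum_{k=J}^{2J-1}\big(\varrho_{k+1}|c_{k+1}-c_k|+(\varrho_{k+1}-\varrho_k)|c_k|\big)\le2\varrho_{2J}|c_J|\lesssim|\gamma_J|.$$

Every slowly varying function satisfies $\ell(x)=x^{o(1)}$ as $x\to\infty$ [2, Proposition 1.3.6]. Thus (2.3) gives $|\gamma_k|=O(k^{-1-2\alpha'})$ for every $\alpha'<\alpha$. Summing (2.4) over the blocks starting at $J,2J,4J,\dots$ proves (2.2).

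For the same reason, $r_n=n^{\kappa+o(1)}$. The claim follows from Theorem 1, with a smaller $c$. ∎

### A.4. Proof of Theorem 3

We use Potter's bound [2, Theorem 1.5.6]: if $\ell$ is slowly varying and $\delta>0$, then $\ell(y)/\ell(x)\le2\max\{(y/x)^\delta,(x/y)^\delta\}$ for all large $x,y$. The next lemma is a standard Abelian result, which we prove for completeness.

**Lemma A.4.** *Under Assumption 3, $f(\lambda)\sim C_\alpha\lambda^{2\alpha}\ell(1/\lambda)$ as $\lambda\downarrow0$.*

*Proof.* Let $L:=\lambda^{2\alpha}\ell(1/\lambda)$. If $\lambda\downarrow0$ and $k\lambda\to x>0$, then $\ell(k)/\ell(1/\lambda)\to1$ [2, Theorem 1.2.1]. Hence $\gamma_k/(\lambda L)\to\operatorname{sign}(-\alpha)x^{-1-2\alpha}$ by (2.3). Fix a small $\delta>0$. For small $\lambda$, Potter's bound gives

$$\frac{|\gamma_k|}{\lambda L}\lesssim(k\lambda)^{-1-2\alpha}\max\{(k\lambda)^\delta,(k\lambda)^{-\delta}\},\qquad k\ge1. \tag{A.13}$$

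This provides dominated convergence for the Riemann sums below.

If $\alpha>0$, then

$$\frac{f(\lambda)}L=\frac2L\sum_{k\ge1}\gamma_k(\cos k\lambda-1)\to2\int_0^\infty x^{-1-2\alpha}(1-\cos x)\,dx=C_\alpha .$$

If $\alpha<0$, fix $T\ge1$. Then $f_{T/\lambda}(\lambda)/L\to2\int_0^Tx^{-1-2\alpha}\cos x\,dx$. By (A.1), (2.4) and (A.13), we also have $|f(\lambda)-f_{T/\lambda}(\lambda)|/L\lesssim T^{-1-2\alpha+\delta}$. As $T\to\infty$, this bound tends to zero and $2\int_0^Tx^{-1-2\alpha}\cos x\,dx\to C_\alpha$. ∎

*Proof of Theorem 3.* Each claimed expression equals $n^{\kappa+o(1)}$. By Theorem 2, it therefore suffices to evaluate

$$W_n=\frac n{2\pi\sigma^4}\int_0^\pi\phi(\varepsilon w)\,d\lambda.$$

(i) Let $\omega:=(C_\alpha\varepsilon\,\ell(n^{\Diamond\beta}))^{\Diamond/2}$. Condition (2.5) gives $\ell(1/\omega)\sim\ell(n^{\Diamond\beta})$. By Lemma A.4, $\varepsilon w(\omega x)\to x^{-2d}$ for each $x>0$. Since $w$ is bounded outside any neighborhood of zero, Potter's bound yields $\varepsilon w(\omega x)\lesssim x^{-2d+\delta}$ for $1\le x\le\pi/\omega$. Now $4d>1$ and $\phi(x)\le\min(1,x^2)$, so dominated convergence applies:

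$$\frac1\omega\int_0^\pi\phi(\varepsilon w)\,d\lambda\to\int_0^\infty\frac{dx}{(1+x^{2/\Diamond})^2}=\frac\Diamond2\,\Gamma\Big(\frac\Diamond2\Big)\Gamma\Big(2-\frac\Diamond2\Big)=\frac{\pi\Diamond(2-\Diamond)}{4\sin(\pi\Diamond/2)}.$$

Here $\Diamond\neq2$, because $K$ is an integer and $|\alpha|<1/2$. Substituting $\omega$ proves (i).

(ii) Here $K=0$ and $\alpha\in(-1/4,0)$, so $w=f$ and $\sum_k\gamma_k^2<\infty$. By monotone convergence and Parseval's identity,

$$\varepsilon^{-2}\int_0^\pi\phi(\varepsilon f)\,d\lambda\to\int_0^\pi f^2d\lambda=\pi\sum_{k\in\mathbb Z}\gamma_k^2 .$$

(iii) Here $K=0$, $\alpha=-1/4$ and $f^2(\lambda)\sim2\pi\lambda^{-1}\log^{2\rho}(1/\lambda)$. Let $\omega:=\varepsilon^2(\log n)^{2\rho+1/2}$. Then $\varepsilon f\to0$ uniformly on $[\omega,\pi]$, and hence

$$\varepsilon^{-2}\int_\omega^\pi\phi(\varepsilon f)\,d\lambda\sim\int_\omega^\pi f^2d\lambda\sim\frac{2\pi(4\beta\log n)^{2\rho+1}}{2\rho+1}.$$

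The interval $(0,\omega)$ adds at most $\varepsilon^{-2}\omega=(\log n)^{2\rho+1/2}$, which is of smaller order. ∎
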